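\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\pmo}{\{\pm 1\}}
\newcommand{\unif}{\mathrm{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\fail}{fail}
\DeclareMathOperator{\VC}{VC}

\title{\LARGE\bfseries Rows or Columns?\\ A Simple Proof of Inestimability}
\author{Claude}
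\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give short proofs of the two theorems of Gastpar, Nachum, Shafer and
Weinberger that rule out tight generalization bounds. First, we prove their
theorem on VC classes using a construction in which the sample does not reveal
whether the target consists of rows or of columns. The proof needs one union
bound and no concentration of measure. It raises the estimation error from
$1/4-o(1)$ to $2/5$, and its probability from $1/6$ to $5/16$. Next, we prove
their theorem on nearly-orthogonal functions by counting pairs and triples,
without linear programming and without their assumption on the size of the
domain. Both proofs are self-contained.
\end{abstract}

\tableofcontents

\section{Introduction}

A generalization bound for a learning rule $A$ is a number $b(S)$, computed from
the training set $S$, such that with high probability
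\[
    L_\cD(A(S)) \leq b(S),
\]
where $L_\cD$ is the population loss. If the bound is also tight, then it tells
us the approximate loss of $A$ without any fresh data.

Gastpar, Nachum, Shafer and Weinberger~\cite{GNSW25} proved that for many rules
this is impossible, even if $b$ is tailored to the rule and to the possible
distributions. Their main theorem finds, inside any class of VC dimension $d$, a
subclass whose interpolating rules all lack tight bounds at a given sample size
$m \leq \sqrt{d}/10$. A companion theorem reaches a similar conclusion for any
family of $2^m+1$ nearly-orthogonal functions. The first proof goes through the
Johnson--Lindenstrauss lemma, and the second through linear programming duality.

The underlying obstacle is much plainer than these tools. Two very different
hypotheses fit the sample, and nothing in the sample indicates which one is the
target. So we ask:

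\begin{center}
\fbox{\parbox{0.9\textwidth}{\textbf{Question.} \emph{Can both theorems be
proved, at full strength, by simply counting such samples?}}}
\end{center}

We show that they can, and that the count gives better constants.

\subsection{Setting}

The following quantity expresses the average-case notion of estimability
from~\cite{GNSW25}.

\begin{definition}[Failure probability]
Let $\cX$ be a set, let $m \in \bbN$, let
$A: (\cX \times \pmo)^m \to \pmo^\cX$ be a learning rule, and let $\bbD$ be a
finite collection of distributions on $\cX \times \pmo$. The
\underline{failure probability at precision $\alpha$} is
\[
    \fail_\alpha(A,\bbD) = \inf_{\cE}\;
    \Pr_{\cD \sim \unif(\bbD),\, S \sim \cD^m}
    \Bigl[\, \bigl|\cE(S) - L_\cD(A(S))\bigr| \geq \alpha \,\Bigr],
\]
where the infimum is over all \underline{estimators}
$\cE: (\cX \times \pmo)^m \to \mathbb{R}$.
\end{definition}

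The infimum allows $\cE$ to depend on $A$ and $\bbD$. Every generalization bound
is an estimator. Hence, with probability at least $\fail_\alpha(A,\bbD)$, it is
either violated or loose by at least $\alpha$.

\subsection{Examples}

The idea of our main proof is visible when $m=1$.

\begin{example}[A single grid]
\label{example:grid}
Let the domain be a $q \times q$ grid. Choose one of its $2q$ rows and columns at
random as the target, and draw one point from the target, with label $+1$. The
point lies in one row and one column, and these are equally likely to be the
target. A rule that outputs the indicator of either of them has loss $0$ or
$1-1/q$, each with probability $1/2$ given the sample. So any estimate is off by
at least $\frac12 - \frac{1}{2q}$ with probability at least $1/2$.
\hfill$\square$
\end{example}

This is nearly as hard as estimation can be.

\begin{example}[Constant estimators]
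\label{example:constant}
The estimator $\cE \equiv 1/2$ shows that $\fail_\alpha = 0$ for $\alpha > 1/2$.
Every loss is within $1/4$ of one of the constants $1/4$ and $3/4$, so the better
of these two estimators shows that $\fail_\alpha \leq 1/2$ for $\alpha > 1/4$.
\hfill$\square$
\end{example}

\subsection{Our Results}

Our main result is a short proof of the theorem for VC classes.

\begin{theorem*}[Informal version of Theorem~\ref{theorem:vc}]
If $m \leq \sqrt{d}/10$, then every class of VC dimension $d$ has a subclass
$\cF$, with realizable distributions $\bbD$, such that
$\fail_{2/5}(A,\bbD) \geq 5/16$ for every $\cF$-interpolating rule $A$.
\end{theorem*}

We use $4m^2$ copies of the grid in Example~\ref{example:grid}, with $q=5$. The
target takes either a row from every grid or a column from every grid, at
positions given by linear forms in $m$ unknowns. A sample of size $m$ gives $m$
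linear equations for the rows and $m$ for the columns. Typically each system has
exactly one solution, which puts us back in Example~\ref{example:grid}.

The proof in~\cite{GNSW25} draws $2^m+1$ random functions and controls three
events: the functions are pairwise nearly orthogonal, the sample has no
collision, and exactly one rival of the target fits the sample. Here the distance
between the two candidates needs no probabilistic argument, because a row meets a
column in one cell. The number of candidates comes from solving a square linear
system. The only event left to control is that the system is nonsingular.

Our second result is a short proof of the companion theorem.

\begin{theorem*}[Informal version of Theorem~\ref{theorem:orthogonal}]
If $\cF$ consists of $2^m+1$ nearly-orthogonal functions and $\bbD$ consists of
the distributions they label, then $\fail_{1/4-o(1)}(A,\bbD) > 0.165$ for every
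$\cF$-interpolating rule $A$.
\end{theorem*}

The proof sums the inequality
$\mathbf{1}\{k \geq 2\} \geq \binom{k}{2} - 2\binom{k}{3}$ over all samples,
where $k$ is the number of functions that fit the sample. This replaces the
conditioning on collision-free samples, the variance computation and the linear
program of~\cite{GNSW25}.\footnote{It also avoids two delicate points in the
arXiv version of~\cite{GNSW25}. There, a product formula is applied after the
conditioning, when the sample points are no longer independent. The resulting
lower bound $1+e^{-1/500}$ on the mean is also slightly below the value $2$
assumed by the linear programming lemma.}

Both proofs end with Lemma~\ref{lemma:counting}, which says in a few lines that
each ambiguous sample forces at least one failure of the estimator. We do not
revisit the results of~\cite{GNSW25} on stability and conditional variance, whose
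proofs are already short.

\subsection{Related Works}

The two theorems are due to Gastpar et al.~\cite{GNSW25}, and so is the strategy
of leaving just two or three distant hypotheses consistent with the sample.
Lemma~\ref{lemma:counting} is a counting form of their technical lemma, extended
to distributions with different marginals. The collision estimate, the averaging
step and the bounds on the agreement of pairs and triples also occur in their
proofs. We prove each of these where it is used. They remark that Hoeffding's
inequality can replace the Johnson--Lindenstrauss lemma. That variant still has
to control all three events listed above, and its precision remains below $1/4$.

Linear algebra entered this subject in an earlier paper of the same
authors~\cite{GNSW24}. It uses the rank distribution of random matrices to prove
inestimability for learners of linear functions over $\bbF_q$, with precision
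approaching $1/2$ as $q$ grows. There the domain is a whole vector space, of size
exponential in $m$, and there are $q$ labels. Rows and columns let us obtain the
same effect with binary labels on $O(m^2)$ points.

The closest later work is by Feldman, Kale, Raman, Talwar and
Tewari~\cite{FKRTT26}, who give three data-dependent events whose probabilities
cannot be estimated in mean squared error.\footnote{The constructions are in
their Section~7. Our comparison is based on their summary of these results, and
not on the details of their proofs.} The first has a short analysis, but its
domain is a cube with $2^m+1$ coordinates. The second is based on parities, and
the third has a domain of size quadratic in $m$. They describe the last two as
close to the constructions of~\cite{GNSW24,GNSW25}. Our
Proposition~\ref{proposition:uniform} is also built from parities, and belongs to
this line of work.

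The remaining ingredients are classical. Comparing two targets that explain the
same data is the two-point method of Le~Cam~\cite{LeCam73}.
Claim~\ref{claim:basis} is a form of the standard estimate for decoding a random
linear code from erasures. Inequality~\eqref{eq:bonferroni} is of Bonferroni
type; see~\cite{GS96}. Our contributions are the row and column construction and
the direct counts.

\subsection{Preliminaries}

We write $\bbN = \{1,2,\dots\}$ and $[n] = \{1,\dots,n\}$. The uniform
distribution on a finite set $\Omega$ is $\unif(\Omega)$. For vectors over the
field $\bbF_q$, we put $\ip{a}{v} = \sum_t a_t v_t$. The population loss of $h$
is $L_\cD(h) = \Pr_{(x,y) \sim \cD}[h(x) \neq y]$, and $\cD$ is $\cF$-realizable
if $L_\cD(f)=0$ for some $f \in \cF$. A class $\cH$ shatters a set if it realizes
every labeling of that set, and $\VC(\cH)$ is the largest size of a shattered
set.

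\begin{definition}
For a sample $s$, let $\cF_s$ be the set of functions in $\cF$ that label every
example of $s$ correctly. A rule $A$ is \underline{$\cF$-interpolating} if
$A(s) \in \cF_s$ whenever $\cF_s$ is nonempty.
\end{definition}

\begin{definition}
For a finite set $\cX$, a class $\cF \subseteq \pmo^\cX$ is
\underline{$\varepsilon$-orthogonal} if
$\bigl|\sum_{x \in \cX} f(x)g(x)\bigr| \leq \varepsilon|\cX|$ for all distinct
$f,g \in \cF$.
\end{definition}

\begin{definition}
\label{definition:ambiguous}
Let $\cF$ be a finite class. Suppose each $f \in \cF$ is assigned a set $Z_f$ of
$K$ examples of the form $(x,f(x))$, with different functions assigned different
sets. Put $\cD_f = \unif(Z_f)$ and $\bbD = \{\cD_f : f \in \cF\}$. A sample $s$
of size $m$ is \underline{$\gamma$-ambiguous} if
\begin{enumerate}
    \item $|\cF_s| \geq 2$,
    \item $s \in Z_f^m$ for every $f \in \cF_s$, and
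    \item $L_{\cD_f}(g) \geq \gamma$ for all distinct $f,g \in \cF_s$.
\end{enumerate}
\end{definition}

In this notation, Lemma~\ref{lemma:counting} states that if there are $M$ such
samples, then $\fail_{\gamma/2}(A,\bbD) \geq M/(|\cF|K^m)$ for every
$\cF$-interpolating rule $A$.

\section{Two Inestimability Theorems}

\subsection{VC Classes}

\begin{theorem}
\label{theorem:vc}
Let $m,n \in \bbN$, let $q$ be a prime, and let $\cH \subseteq \pmo^\cX$ satisfy
$\VC(\cH) \geq nq^2$. There are a subclass $\cF \subseteq \cH$ and a finite
collection $\bbD$ of $\cF$-realizable distributions such that every
$\cF$-interpolating rule $A$ with sample size $m$ satisfies
\[
    \fail_{\frac12 - \frac{1}{2q}}(A,\bbD)
    \;\geq\; \frac12 - \frac{1}{2(q-1)} - \frac{m^2}{4n}.
\]
In particular, if $\VC(\cH) = d$ and $m \leq \sqrt{d}/10$, then taking $q=5$ and
$n=4m^2$ gives
\[
    \fail_{2/5}(A,\bbD) \geq \frac{5}{16}.
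\]
\end{theorem}

Appendix~\ref{appendix:vc} contains the proof. The theorem
in~\cite[Section~2.1]{GNSW25} has the same quantifiers and the same range of $m$.
It asserts $\fail_\alpha(A,\bbD) \geq 1/6$ for
$\alpha = \frac14 - \frac{1}{2d^{1/4}}$ and all sufficiently large $d$. Since
$\fail_\alpha$ is nonincreasing in $\alpha$, Theorem~\ref{theorem:vc} implies it.

If $d \geq q^3m^2$, we may take $n = qm^2$. Both the precision and the failure
probability then tend to $1/2$ as $q$ grows, which is optimal by
Example~\ref{example:constant}.

Our distributions have different marginals on $\cX$, as the statement
in~\cite{GNSW25} permits. The distributions constructed in their proof happen to
share one uniform marginal. The following variant keeps that feature too. It is
not needed for either theorem.

\begin{proposition}
\label{proposition:uniform}
Let $m \in \bbN$ and $\VC(\cH) \geq 100m^2$. There are a subclass
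$\cF \subseteq \cH$ and a finite collection $\bbD$ of $\cF$-realizable
distributions, whose marginals are all uniform on the same set, such that
$\fail_{1/4}(A,\bbD) > 0.18$ for every $\cF$-interpolating rule $A$ with sample
size $m$.
\end{proposition}

This is proved in Appendix~\ref{appendix:uniform}.

\subsection{Nearly-Orthogonal Functions}

\begin{theorem}
\label{theorem:orthogonal}
Let $m \in \bbN$ and $\varepsilon \in [0,1)$, let $\cX$ be finite, and let
$\cF \subseteq \pmo^\cX$ be $\varepsilon$-orthogonal with $|\cF| = 2^m+1$. Let
$\bbD$ consist of the distributions $\unif(\{(x,f(x)) : x \in \cX\})$ for
$f \in \cF$. Every $\cF$-interpolating rule $A$ with sample size $m$ satisfies
\[
    \fail_{\frac14 - \frac{\varepsilon}{4}}(A,\bbD)
    \;\geq\; \frac{(1-\varepsilon)^m}{2} - \frac{(1+3\varepsilon)^m}{3}.
\]
For $\varepsilon = \frac{1}{1000m}$, the precision is
$\frac14 - \frac{1}{4000m}$ and the right-hand side exceeds $0.165$.
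\end{theorem}

Appendix~\ref{appendix:orthogonal} contains the proof. The theorem
in~\cite[Section~2.2]{GNSW25} is the case $\varepsilon = \frac{1}{1000m}$, with
probability $0.16$ and the additional assumption $|\cX| \geq 100m^2$. It allows
$A$ to operate on a domain larger than that of $\cF$. This makes no difference:
the distributions are supported on the domain of $\cF$, so we may restrict the
inputs and outputs of $A$ to it.

\appendix
\addcontentsline{toc}{section}{Appendices}

\section{Proof of Theorem~\ref{theorem:vc}}
\label{appendix:vc}

Given $v_1,\dots,v_n \in \bbF_q^m$, call a sequence $(i_1,\dots,i_m) \in [n]^m$
\emph{good} if $v_{i_1},\dots,v_{i_m}$ is a basis of $\bbF_q^m$.

\begin{claim}
\label{claim:basis}
For some choice of $v_1,\dots,v_n$, the fraction $p$ of good sequences is at
least $1 - \frac{1}{q-1} - \frac{m^2}{2n}$.
\end{claim}

\begin{proof}
Draw the vectors and the indices independently and uniformly. The index $i_j$
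repeats an earlier index with probability at most $(j-1)/n$. If it does not, then
$v_{i_j}$ is uniform and independent of $v_{i_1},\dots,v_{i_{j-1}}$, whose span
has at most $q^{j-1}$ elements. So the probability that some $v_{i_j}$ lies in
the span of its predecessors is at most
\[
    \sum_{j=1}^m \left( \frac{j-1}{n} + \frac{q^{j-1}}{q^m} \right)
    \leq \frac{m^2}{2n} + \frac{1}{q-1}.
\]
Some choice of the vectors does at least as well as the average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:vc}]
Fix vectors as in Claim~\ref{claim:basis}. Identify a shattered set of size
$nq^2$ with $\cX_0 = [n] \times \bbF_q \times \bbF_q$, where $(i,r,c)$ is the
cell of grid $i$ in row $r$ and column $c$. For $a,b \in \bbF_q^m$, define
\[
    R_a = \{(i,r,c) : r = \ip{a}{v_i}\},
    \qquad
    C_b = \{(i,r,c) : c = \ip{b}{v_i}\}.
\]
Thus $R_a$ takes one row from each grid and $C_b$ takes one column from each
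grid, so
\begin{equation}
    \label{eq:sizes}
    |R_a| = |C_b| = nq, \qquad |R_a \cap C_b| = n.
\end{equation}
For each distinct set $T$ among the $R_a$ and $C_b$, choose $f_T \in \cH$ that
equals $+1$ on $T$ and $-1$ on $\cX_0 \setminus T$, and put
$Z_{f_T} = T \times \{+1\}$. This defines $\cF$ and $\bbD$ as in
Definition~\ref{definition:ambiguous}, with $K = nq$ and $|\cF| \leq 2q^m$.

Let $s$ be a sample with points $(i_j,r_j,c_j)$, $j \in [m]$, such that all
labels are $+1$ and $(i_1,\dots,i_m)$ is good. Then $f_T \in \cF_s$ exactly when
$T$ contains all $m$ points, that is, when $s \in Z_{f_T}^m$. Since the $v_{i_j}$
form a basis, each of the two systems
\[
    \ip{a}{v_{i_j}} = r_j \quad (j \in [m]),
    \qquad\qquad
    \ip{b}{v_{i_j}} = c_j \quad (j \in [m])
\]
has exactly one solution. For these solutions, $\cF_s = \{f_{R_a}, f_{C_b}\}$.
By~\eqref{eq:sizes}, each of the two functions has loss $1-1/q$ on the
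distribution of the other. Hence $s$ is $(1-1/q)$-ambiguous.

There are $p\,n^m q^{2m}$ such samples, so Lemma~\ref{lemma:counting} gives
\[
    \fail_{\frac12 - \frac{1}{2q}}(A,\bbD)
    \geq \frac{p\,n^m q^{2m}}{2q^m (nq)^m}
    = \frac{p}{2}
    \geq \frac12 - \frac{1}{2(q-1)} - \frac{m^2}{4n}. \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{theorem:orthogonal}}
\label{appendix:orthogonal}

\begin{proof}
Put $Z_f = \{(x,f(x)) : x \in \cX\}$, $K = |\cX|$ and $N = 2^m+1$. Then
$f \in \cF_s$ exactly when $s \in Z_f^m$. For distinct $f,g,h \in \cF$, summing
the pointwise identities
\[
    \mathbf{1}\{f=g\} = \frac{1+fg}{2},
    \qquad
    \mathbf{1}\{f=g=h\} = \frac{1+fg+fh+gh}{4}
\]
over $\cX$ gives
\begin{equation}
    \label{eq:agreement}
    \frac{1-\varepsilon}{2} \leq \frac{|Z_f \cap Z_g|}{K}
    \leq \frac{1+\varepsilon}{2},
    \qquad
    \frac{|Z_f \cap Z_g \cap Z_h|}{K} \leq \frac{1+3\varepsilon}{4}.
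\end{equation}
In particular $L_{\cD_f}(g) \geq \frac{1-\varepsilon}{2}$, so every sample with
$|\cF_s| \geq 2$ is $\frac{1-\varepsilon}{2}$-ambiguous. Let $M$ be the number of
these samples.

Every integer $k \geq 0$ satisfies
\begin{equation}
    \label{eq:bonferroni}
    \mathbf{1}\{k \geq 2\} \geq \binom{k}{2} - 2\binom{k}{3}.
\end{equation}
Indeed, the right-hand side is $k(k-1)(7-2k)/6$, which equals $0,0,1,1$ at
$k=0,1,2,3$ and is negative afterwards. Take $k = |\cF_s|$ and sum over all
samples $s$. A pair $\{f,g\}$ lies in $\cF_s$ for exactly $|Z_f \cap Z_g|^m$
samples, and a triple $\{f,g,h\}$ for exactly $|Z_f \cap Z_g \cap Z_h|^m$. So
by~\eqref{eq:agreement},
\begin{align*}
    \frac{M}{NK^m}
    &\geq \frac{1}{N}\binom{N}{2}\left(\frac{1-\varepsilon}{2}\right)^{m}
        - \frac{2}{N}\binom{N}{3}\left(\frac{1+3\varepsilon}{4}\right)^{m} \\
    &\geq \frac{(1-\varepsilon)^m}{2} - \frac{(1+3\varepsilon)^m}{3},
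\end{align*}
where the last step uses $N-1 = 2^m$ and $(N-1)(N-2) \leq 4^m$.
Lemma~\ref{lemma:counting} now gives the stated bound. For
$\varepsilon = \frac{1}{1000m}$, it is at least
$\frac{0.999}{2} - \frac{e^{0.003}}{3} > 0.165$.
\end{proof}

\section{Proof of Proposition~\ref{proposition:uniform}}
\label{appendix:uniform}

\begin{proof}
Let $V = \bbF_2^{m+1}$, let $W \subseteq V$ be a subspace of dimension $2$, and
let $n = 25m^2$. Identify a shattered set of size $K = 100m^2$ with
$\cX_0 = [n] \times W$. Given $v_1,\dots,v_n \in V$, define
\[
    \phi(i,w) = v_i + w,
    \qquad
    f_a(x) = (-1)^{\ip{a}{\phi(x)}} \quad (a \in V,\ x \in \cX_0).
\]
Call $(x_1,\dots,x_m) \in \cX_0^m$ \emph{good} if $\phi(x_1),\dots,\phi(x_m)$
span a hyperplane of $V$ that does not contain $W$.

Draw the $v_i$ and the $x_j$ independently and uniformly. With probability at
least $1 - \frac{m^2}{2n} = \frac{49}{50}$, the $x_j$ have distinct first
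coordinates. Given any such $x_1,\dots,x_m$, the vectors $\phi(x_j)$ are
independent and uniform in $V$. They then span a hyperplane with probability at
least $1 - \sum_{j=1}^m 2^{j-1}/2^{m+1} \geq \frac12$. By symmetry, all
$2^{m+1}-1$ hyperplanes are equally likely. Only $2^{m-1}-1$ of them, less than a
quarter, contain $W$. We can therefore fix the $v_i$ so that the fraction $p$ of
good sequences satisfies
\[
    p \geq \frac{49}{50} \cdot \frac12 \cdot \frac34 > 0.36.
\]

Let $\cF \subseteq \cH$ contain one extension of each distinct $f_a$, and put
$Z_f = \{(x,f(x)) : x \in \cX_0\}$. Then $|\cF| \leq 2^{m+1}$, and all marginals
equal $\unif(\cX_0)$. Take a good sequence, and write its hyperplane as
$\{v : \ip{z}{v} = 0\}$. Each of the $2^m$ labelings of the sequence is produced
by $f_a$ for exactly two values of $a$, which differ by $z$. The linear form
$\ip{z}{\cdot}$ is not identically zero on $W$, so $f_a$ and $f_{a+z}$ differ on
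exactly half of each block $\{i\} \times W$. All $2^m$ labelings thus give
$\frac12$-ambiguous samples, and Lemma~\ref{lemma:counting} yields
\[
    \fail_{1/4}(A,\bbD) \geq \frac{p\,K^m 2^m}{2^{m+1}K^m}
    = \frac{p}{2} > 0.18. \qedhere
\]
\end{proof}

\section{Counting Lemma for Inestimability}

\begin{lemma}
\label{lemma:counting}
In the setting of Definition~\ref{definition:ambiguous}, suppose that at least
$M$ samples are $\gamma$-ambiguous. Then every $\cF$-interpolating rule $A$
satisfies
\[
    \fail_{\gamma/2}(A,\bbD) \geq \frac{M}{|\cF|\,K^m}.
\]
\end{lemma}

\begin{proof}
Fix an estimator $\cE$. The target and the sample are uniformly distributed over
the $|\cF|K^m$ pairs $(f,s)$ with $s \in Z_f^m$. Given a $\gamma$-ambiguous $s$,
let $g = A(s) \in \cF_s$ and let $f$ be another member of $\cF_s$. Both $(g,s)$
and $(f,s)$ are among these pairs. The loss of $A(s)$ is $0$ for the first and at
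least $\gamma$ for the second, so the single number $\cE(s)$ is off by at least
$\gamma/2$ for one of them. Different samples give different pairs, so $\cE$
fails on at least $M$ pairs.
\end{proof}

\end{document}
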